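# Biased Generators Cannot Be Bootstrapped: a Tolerance Hierarchy for Self-Reducible Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

For self-reducible structures, a polynomial time algorithm which counts to within any polynomial factor can be made arbitrarily accurate. Sinclair's thesis, which proves this, leaves open whether a generator with polynomial bias can be improved in the same way. We answer the question negatively, under established hardness assumptions and without oracles.

There is a constant $\alpha>0$ such that, for every efficiently computable tolerance $\epsilon(n)$ between $n^{-\alpha}$ and $2^{n^\alpha}$, some self-reducible relation can be generated in polynomial time within tolerance $\epsilon$ but not within tolerance $(1-n^{-k})\epsilon$ for any $k$. Moreover, a generator with tolerance $n^{-\alpha}$ need not yield a counter even within ratio $2^{n^\alpha}$.

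For families of instances closed under self-reduction, we assume subexponentially secure indistinguishability obfuscation and subexponential hardness of the decisional Diffie–Hellman problem. Three further assumptions remove the restriction to a family. Some hardness assumption is unavoidable, because bootstrapping is always possible if statistical zero knowledge is trivial.

## Synopsis

Jerrum, Valiant and Vazirani [16] showed that approximate counting and almost uniform generation are equivalent for self-reducible relations. Sinclair and Jerrum [21], [22] then showed that the accuracy of the counter hardly matters: an error ratio of $n^{100}$ is as good as one of $1+n^{-100}$. This is why there is a single accepted notion of tractable approximate counting.

Section 4.1 of the thesis [21] asks whether generation is equally robust. Suppose that we can generate the solutions of every instance, each with a probability which is correct to within a polynomial factor. Can we then generate them almost uniformly? The thesis gives a positive answer when the bias is at most of the order of the reciprocal of the solution length (Theorem 4.8). It does so too when the relation is also self-embeddable, so that products of instances can be formed (Theorem 4.12).

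We show that in general the bias cannot even be reduced by one per cent. The accuracies of counters collapse to a single class, whereas those of generators form a strict hierarchy. The lower bound applies to every polynomial time algorithm, including those which inspect the code of the given generator.

We know of no published resolution of the question. Recent work extends the Sinclair–Jerrum reduction and studies its query complexity [9], [19], but starts from an inaccurate counter. The improvement of imperfect samplers is studied in [5], and lower bounds for related tasks with sample or query access appear in [2] and [12]. Lower bounds of that kind do not settle the question, because a relation and its generator are explicit polynomial time programs.

Our construction attaches a hidden weight to the branch points of a tree. The weight is proportional to the number of solutions below, and it splits almost evenly at each step. An obfuscated program tells the generator which way to turn, but a commitment scheme ensures that only one random recommendation can be obtained at each branch point. One recommendation is enough for generation, but too little to estimate a branching probability.

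The weights follow a Markov chain which forgets its initial state along almost every path, however the recommendations are used. It cannot forget along every path, since the initial weight is the average of the final ones. This is the main difficulty, because indistinguishability obfuscation relates only programs which agree on all inputs. We overcome it by rewriting the program so that each exceptional path reveals a secret key, which supplies the information needed to evaluate that path.

Several ingredients are borrowed. Evaluating a chain from a recent moment of coalescence is the idea of Propp and Wilson [18]. Our hybrid arguments use the punctured programming of Sahai and Waters [20], one point at a time as in [4]. The keys are the labels of the verifiable line of Bitansky, Paneth and Rosen [1], and our recursive use of it was suggested by the reductions in [7]. The device which removes the restriction to a family of instances is due to Ilango [13].

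Section 1 states the results and collects two tools. Section 2 analyses the Markov chain, and Section 3 hides it in a tree. Section 4 completes the proofs.

## 1 Preliminaries

### 1.1 Some basic definitions

We follow the terminology of [21], and write $[N]=\{0,\dots,N-1\}$. A relation $R$ on binary strings assigns to each instance $x$ a solution set $R(x)$, of cardinality $\#R(x)$. Throughout, $n=|x|$.

The relations we construct are *self-reducible* in the simplest way permitted by [21, Section 1.1]. All solutions of $x$ have the same polynomially bounded length $l(x)$. If $l(x)=0$ then $R(x)$ can be found in polynomial time. Otherwise
$$R(x)=\{ay : a\in\{0,1\},\ y\in R(\psi(x,a))\},$$
where $|\psi(x,a)|\le|x|$ and $l(\psi(x,a))=l(x)-1$. Both $l$ and $\psi$ are computable in polynomial time. A set $\Omega$ of instances is *hereditary* if it is closed under $\psi$.

A *generator within tolerance* $\epsilon$ is a polynomial time probabilistic algorithm which outputs a solution or the failure symbol ?. When $R(x)\neq\emptyset$, it fails with probability at most $1/2$, and the probabilities of all solutions lie within ratio $1+\epsilon(n)$ of a common value. The second condition says that the *spread*, the ratio of the largest of these probabilities to the smallest, is at most $(1+\epsilon(n))^2$.

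A *counter within ratio* $r$ is a polynomial time probabilistic algorithm which approximates $\#R(x)$ within ratio $r(n)$ with probability at least $3/4$. An algorithm works *on* $\Omega$ if its guarantee holds for all $x\in\Omega$. Fully-polynomial (f.p.) generators and counters take the required accuracy as an input, as in [21].

**Theorem 1.1** ([16]; [21, Corollary 4.9]) *For a self-reducible relation with $l(x)=O(n^k)$, the existence of any one of the following implies that of the others: a f.p. almost uniform generator; a f.p. randomised approximate counter; a counter within some polynomial ratio; a generator within tolerance $O(n^{-k})$.* □

The reductions involved visit only descendants of the input, so the theorem also holds on any hereditary set.

### 1.2 Assumptions

Write $X\approx_s Y$ if no circuit of size $2^s$ distinguishes $X$ from $Y$ with advantage greater than $2^{-s}$. A primitive has *strength* $s$ if its defining indistinguishability holds in this sense. A subexponentially secure primitive can be given any sufficiently large strength $s$, at a cost polynomial in $s$, by enlarging its security parameter. Our main assumptions are the following.

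**(a1)** There is a subexponentially secure *indistinguishability obfuscator*. This is a polynomial time probabilistic algorithm $\mathcal O$ such that the circuit $\mathcal O(C)$ always computes the same function as $C$, and $\mathcal O(C)$ is indistinguishable from $\mathcal O(C')$ whenever $C,C'$ have equal size and compute the same function. See [15] for a construction.

**(a2)** The *decisional Diffie–Hellman* (DDH) problem is subexponentially hard modulo safe primes. That is, we can efficiently sample primes $q$ and $p=2q+1$ of prescribed length, and a generator $g$ of the squares modulo $p$, so that $(g^\mu,g^\nu,g^{\mu\nu})$ is indistinguishable from a uniform triple of squares when $\mu,\nu\in[q]$ are uniform.

Assumption (a2) provides pseudorandom generators and *puncturable pseudorandom functions* (PRFs) of any strength [3], [20]. The key of such a function $f$ can be punctured at any point $w$. The punctured key evaluates $f$ everywhere else, and given this key, $f(w)$ is indistinguishable from uniform.

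The remaining assumptions are used only in Section 4.2.

**(a3)** NP has non-interactive proofs which are perfectly complete, perfectly sound and subexponentially *witness indistinguishable*: proofs of one statement made from different witnesses are indistinguishable. See [10].

**(a4)** Promise-BPP equals promise-P. This follows from standard circuit lower bounds [14].

**(a5)** For every propositional refutation system, there is a sequence of unsatisfiable formulae $\chi_i$, constructible in time polynomial in $i$, which does not have refutations of polynomial size. This is a standard form of the conjecture that no optimal proof system exists [17].

### 1.3 The main results

**Theorem 1.2** *Assume* (a1) *and* (a2). *There is a constant $\alpha>0$ with the following property. Let $\epsilon(n)$ be rational, computable in time polynomial in $n$, and such that $n^{-\alpha}\le\epsilon(n)\le2^{n^\alpha}$ for large $n$. Then there are a self-reducible relation $R$ and a hereditary set $\Omega\in\mathrm{NP}$ such that*

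(i) *$R$ has a generator on $\Omega$ within tolerance $\epsilon$;*

(ii) *for no constant $k$ does $R$ have a generator on $\Omega$ whose tolerance is at most $(1-n^{-k})\epsilon(n)$ for all large $n$.*

*If* (a3)–(a5) *also hold, then $\Omega$ may be taken to be the set of all strings.*

**Theorem 1.3** *Assume* (a1) *and* (a2). *For some $\alpha>0$, there are a self-reducible relation $R$ and a hereditary set $\Omega\in\mathrm{NP}$ on which $R$ has a generator within tolerance $n^{-\alpha}$ but no counter within ratio $2^{n^\alpha}$. If* (a3)–(a5) *also hold, then $\Omega$ may be taken to be the set of all strings.*

Taking $\epsilon(n)=2^{\lceil\beta\lg n\rceil}$ in Theorem 1.2 answers the question of [21].

**Corollary 1.4** *Assume* (a1)–(a5). *For every rational $\beta\ge-\alpha$, some self-reducible relation has a generator within tolerance $O(n^\beta)$ but none within tolerance $o(n^\beta)$.* □

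An unconditional proof would separate promise-BPP from the class SZK of promise problems with statistical zero knowledge proofs.

**Proposition 1.5** *If* SZK *equals promise-*BPP, *then any self-reducible relation with a generator within polynomial tolerance on a hereditary set has a f.p. almost uniform generator on that set.*

**Proof** Repeated trials detect whether $R(x)$ is empty. If it is not, the first success in $l(x)+1$ trials (or ? if there is none) is an efficiently samplable random variable. Its entropy differs from $\lg\#R(x)$ by at most $2\lg(1+\epsilon)+2$. Estimating the entropy of a samplable distribution to within an additive constant reduces to a problem in SZK [8]. We therefore obtain a counter within polynomial ratio, and Theorem 1.1 applies. □

### 1.4 Two cryptographic tools

From now on $\lambda$ is a sufficiently large integer, and "polynomial" means polynomial in $\lambda$. Before it is obfuscated, a circuit is padded to the size of the largest circuit in the accompanying proof.

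The first tool is a commitment scheme with two kinds of key, as in [6], [11].

**Lemma 1.6** *Assume* (a2). *There are efficiently samplable distributions of* hiding *keys and* binding *keys, related by $\approx_{3\lambda}$. A key $ck$ specifies an integer $Q$ and an efficient map $\mathrm{Com}(c;r)\in[Q]$, defined for $c\in[2^\lambda]$ and $r\in[Q]$, such that*

(i) *under a hiding key, $r\mapsto\mathrm{Com}(c;r)$ is a bijection for each $c$;*

(ii) *under a binding key, $\mathrm{Com}(c;r)$ determines $c$.*

**Proof** Take a group of strength $4\lambda$, so that $q>2^\lambda$. The map $z\mapsto\min\{z,p-z\}-1$ identifies the group with $[q]$. Put $Q=q^2$, and regard elements of $[Q]$ as pairs.

The key consists of the group together with $g_1=g^\mu$, $g_2=g^\nu$ and $g_3=g^{\mu\nu+\iota}$, where $\iota=1$ for a hiding key and $\iota=0$ for a binding key. Both kinds are indistinguishable from a uniform triple. Set
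$$\mathrm{Com}(c;r_1,r_2)=(g^{r_1}g_1^{r_2},\ g_2^{r_1}g_3^{r_2}g^c).$$
The two exponents are $r_1+\mu r_2$ and $\nu(r_1+\mu r_2)+c+\iota r_2$, which gives (i) and (ii). □

The second tool is the verifiable line of [1], with a secret bit at its end. We include their argument in the form we need.

**Lemma 1.7** *Assume* (a1) *and* (a2). *There are polynomials $d,L$ and an efficient probabilistic algorithm which, given a bit $b$, produces two circuits. The first computes* labels *$\ell_i\in\{0,1\}^L$ from their indices $i\in[2^d]$. Putting $\ell_{2^d}=b$, the second satisfies*
$$\Lambda(i,\ell)=\begin{cases}\ell_{i+1},&\text{if }\ell=\ell_i;\\ \perp,&\text{otherwise,}\end{cases}\qquad i\in[2^d].$$
*The distributions of $(\Lambda,\ell_0)$ for $b=0$ and $b=1$ are related by $\approx_{3\lambda}$.*

**Proof** Let $G:\{0,1\}^d\to\{0,1\}^{2d}$ be a pseudorandom generator of strength $4\lambda$, with $d\ge4\lambda$. Take a group $\langle g\rangle$ of order $q'$, a puncturable PRF $F$ with values in $[q']$, and an obfuscator, all of strength $d+4\lambda$. Set $\ell_i=F(i)$, and let $\Lambda$ be an obfuscation of the evident circuit.

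Call row $i$ *dead* if every input $(i,\ell)$ gives $\perp$. First modify the circuit to return $\perp$ whenever $G(i)=z$, where $z$ is uniform. Except with probability $2^{-d}$, its function is unchanged. Next replace $z$ by $G(j)$, for uniform $j$. Row $j$ is now dead.

Suppose that the circuit explicitly rejects rows $j,\dots,i-1$, where $j<i<2^d$. Then $\ell_i$ is used only in the test of row $i$. Choose a random group element $h$, and replace that test by the equivalent test
$$\ell<q'\quad\text{and}\quad(g^\ell,h^\ell)=(z_1,z_2),\qquad\text{where }(z_1,z_2)=(g^{\ell_i},h^{\ell_i}).$$
We may now puncture $F$ at $i$ and replace $\ell_i$ by a uniform element of $[q']$. By DDH, we may then replace $z_2$ by $gz_2$. No $\ell$ passes the resulting test. We can therefore move to the equivalent circuit which holds the unpunctured key and explicitly rejects rows $j,\dots,i$.

Each row costs advantage $O(2^{-d-4\lambda})$, so the total cost is $O(2^{-4\lambda})$. Once the last row is dead, $b$ can be deleted from the circuit. □

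## 2 A Markov chain which forgets its weight

In this section we describe a rule for splitting a weight $N$ into two nearly equal weights with average $N$. A walker repeatedly receives a recommendation between the two, biased in proportion to their weights, and either follows it or does the opposite. We show that, for every pattern of such choices, the final weight is usually determined without reference to the initial one.

### 2.1 The splitting rule

Let $\eta$ be the power of two with $1/(4\lambda)<\eta\le1/(2\lambda)$, and put
$$\gamma=\eta^2/80,\qquad\Delta=14/\gamma,\qquad E=128\,dL/\gamma,\qquad H_e=3\lambda+e\Delta,\qquad H=H_E .$$
Let $T$ be the least power of two which is at least $96H/(\gamma\eta)^2$.

Time is divided into $d$ *stages*, each stage into $L$ *rounds*, each round into $128/\gamma$ *epochs*, and each epoch into $T+1$ steps. There are thus $E$ epochs, and the number $D=E(T+1)$ of steps is polynomial.

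A *state* consists of a weight $N$ and a *setting* $(\xi,\tau)\in\{\eta/2,\eta\}\times\{1,\dots,T\}$. The initial weight lies in $[1,2^{3\lambda}]$, and the initial setting is fixed arbitrarily. Each step is supplied with a proposed setting $\omega$. This replaces the current setting at the first step of an epoch, and is ignored at all other steps.

In epoch $e$ there are *barriers* $B^-=2^{-H_e}$ and $B^+=2^{H_e}$. At step $i$ of the epoch, define
$$\delta=\begin{cases}\xi N,&\text{if }\tau\le i\le T,\ \ (1-\xi)N\ge B^-\text{ and }(1+\xi)N\le B^+;\\ \min\{\eta N,\ N-B^-,\ B^+-N\},&\text{if }i=T+1;\\ 0,&\text{otherwise.}\end{cases}$$
The state has an *upper successor* of weight $N+\delta$ and a *lower successor* of weight $N-\delta$, both with the current setting. Note that $\delta\le\eta N$, and that weights never cross the barriers. Put $\rho=(N+\delta)/2N$.

The *driven chain* uses, at each step, a *letter* $\theta\in\{+1,-1\}$ and *coins* $(\omega,u)$, where $u\in[2^\lambda]$. The *favoured* successor is the upper one if $u<\rho2^\lambda$, and the lower one otherwise. The chain moves to the favoured successor if $\theta=+1$, and to the other if $\theta=-1$.

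### 2.2 Coalescence

**Lemma 2.1** *There is a polynomial time test which, given the index, letters and coins of a round, may declare the round* decisive. *It has the following properties.*

(i) *The state at the end of a decisive round does not depend on the state at its start, and can be computed in polynomial time from the same data.*

(ii) *For any fixed letters, a round with independent uniform coins is decisive with probability at least $3/4$.*

**Proof** Consider one epoch, with setting $(\xi,\tau)$, letters $\theta_i$ and coins $u_i$. For $\tau\le i\le T$, let $\sigma_i=\theta_i$ if $u_i<2^\lambda(1+\xi)/2$, and $\sigma_i=-\theta_i$ otherwise. Put
$$P_i=\prod_{j=\tau}^{i}(1+\sigma_j\xi).$$
Until a barrier blocks a move, the weight after step $i$ is $P_i$ times its value at the start of the epoch. Once blocked, it remains constant until step $T+1$.

Call the epoch *decisive* if, for some $\zeta\in\{+1,-1\}$,

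(d1) $P_i^{\,\zeta}\ge2^{1-\Delta}$ for $\tau\le i\le T$;

(d2) $P_T^{\,\zeta}>2^{2H}$;

(d3) $u_{T+1}$ lies in the lowest quarter of its range if $\theta_{T+1}=\zeta$, and in the highest quarter otherwise.

A round is decisive if it contains a decisive epoch.

Suppose that these conditions hold with $\zeta=+1$. The epoch starts with weight at least $2^\Delta B^-$, so by (d1) the weight stays at least $2B^-$ and the lower barrier never blocks it. By (d2), the upper barrier must block it. At step $T+1$ we then have $B^+-N<\eta N\le N-B^-$, so $\delta=B^+-N$. Since $1/2\le\rho\le3/4$, condition (d3) forces a move to the upper successor. The epoch therefore ends with weight exactly $B^+$. In the same way, it ends with weight $B^-$ if $\zeta=-1$. Simulating the rest of the round proves (i).

For (ii), note that $\sigma_i=+1$ with probability $(1+\theta_i\xi)/2$. Hence
$$\mathrm E\ln(1+\sigma_i\xi)=\xi\operatorname{artanh}(\xi)\,\bigl(\theta_i-\theta^*(\xi)\bigr),\tag{2.1}$$
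where
$$\theta^*(\xi)=\frac{-\ln(1-\xi^2)}{2\xi\operatorname{artanh}\xi}=\frac12+\frac{\xi^2}{12}+O(\xi^4).$$
It follows that $\theta^*(\eta)-\theta^*(\eta/2)=\eta^2/16+O(\eta^4)\ge4\gamma$. The average of $\theta_1,\dots,\theta_T$ must be at distance at least $2\gamma$ from one of these two values. We can therefore fix $\xi$ and $\zeta$, depending only on the letters, so that the numbers $z_i=\zeta(\theta_i-\theta^*(\xi))$ have average at least $2\gamma$. Each $z_i$ is at most 2.

Call a position $\tau$ *good* if $\sum_{j=\tau}^i(z_j-\gamma)\ge0$ for all $\tau\le i\le T$. We count good positions by the familiar rising sun argument. Scanning from the left, partition $\{1,\dots,T\}$ into good singletons and intervals on which $z_j-\gamma$ has negative sum. The total sum is at least $\gamma T$, so there are at least $\gamma T/2$ good positions. At least $\gamma T/4$ of these satisfy $T-\tau+1\ge\gamma T/4$. With probability at least $\gamma/8$, the setting consists of our $\xi$ and one of these positions. Condition on such a setting.

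Let $S_k=\zeta\ln P_{\tau+k-1}$ and $\mu=\gamma\eta^2/4$. By (2.1) and goodness, $\mathrm ES_k\ge\mu k$. The increments of $S_k$ are independent, and each lies in an interval of length at most $3\eta$. Put $a=\gamma/9$, so that $a^2(3\eta)^2/8=a\mu/2$. Hoeffding's lemma then shows that
$$\exp\bigl(-a(S_k-\mathrm ES_k+\mu k/2)\bigr)$$
is a supermartingale with initial value 1. By the maximal inequality, with probability at least $1-1/\mathrm e>1/2$ we have
$$S_k\ge\mu k/2-9/\gamma\qquad\text{for all }k.$$
This gives (d1), since $9/\gamma\le(\Delta-1)\ln2$. It also gives (d2), since the final value is at least $\mu\gamma T/8-9/\gamma\ge3H-H$. Condition (d3) holds independently with probability $1/4$.

Each epoch is thus decisive with probability at least $\gamma/64$, independently of the others. A round fails to be decisive with probability at most $(1-\gamma/64)^{128/\gamma}\le\mathrm e^{-2}<1/4$. □

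**Remark** The two step sizes have different neutral points $\theta^*$. With a single step size, letters averaging $\theta^*(\xi)$ would cancel the drift of $\ln N$. With two, no sequence of letters cancels both drifts. □

## 3 Hiding the chain in a tree

We now build a set of structures whose subtree sizes follow the splitting rule. We show that they are easy to generate, and then that it is hard to tell which half of the tree is the larger.

### 3.1 The structures

Fix a bit $b$ and a multiple $K$ of $2^{-\lambda}$ with $1\le K\le2^{3\lambda}$. Choose a hiding key $ck$. A *path* is a string
$$a_0\,y_1a_1\,y_2a_2\cdots y_Da_D,$$
where the $a_t$ are bits and the $y_t\in[Q]$ are written in binary with a fixed length. A prefix ending with $a_t$ is a *checkpoint* of level $t$, and a prefix ending with $y_t$ is a *junction* of level $t$.

Every checkpoint $v$ receives a state, whose weight we denote by $N(v)$. At level 0 we set $N(b)=K$ and $N(1-b)=1$. The other states are determined by a puncturable PRF $f$.

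**First rule.** At a junction $w=vy$ of level $t$, read $f(w)$ as a triple $(\omega,u,o)$, where $o$ is a bit. Form the two successors of the state of $v$ at step $t$, using $\omega$. Give the upper one to the checkpoint $wo$ and the lower one to its sibling. The *advice for* $c\in[2^\lambda]$ is $o$ if $(u+c)\bmod2^\lambda<\rho2^\lambda$, and $1-o$ otherwise.

With $J=H+D\lg(2/\eta)$, induction on the level shows that $2^JN(v)$ is always a positive integer. Let $C_b$ be a circuit which answers two kinds of query:

- $\mathrm{weight}(v)$, for a path $v$, returns $2^JN(v)$;
- $\mathrm{advice}(vy,c,r)$, for a junction $vy$, returns the advice for $c$ if $\mathrm{Com}(c;r)=y$, and $\perp$ otherwise.

A *structure* is a path $v$ followed by an integer $z\in[\mathrm{weight}(v)]$, written with $J+H+1$ bits. Structures have a common polynomial length $m\ge4\lambda$, which does not depend on the strength of $f$. We give $f$ and the obfuscator strength $2m$, and set $\Pi=\mathcal O(C_b)$.

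Call $(ck,\Pi)$ *well formed* if it arises in this way from some hiding key, some bit $b$, some PRF key and some coins for $\mathcal O$. Given $\lambda$ and $K$, this is an NP property.

The two successors of a state have its weight as their average. Hence a checkpoint $v$ of level $t$ is a prefix of exactly
$$2^J(2Q)^{D-t}N(v)\tag{3.1}$$
structures. In particular, the structures beginning with $b$ are $K$ times as numerous as the others.

### 3.2 Generation

The procedure of Figure 3.1 completes a given string $v$ to a structure, using only $ck$ and $\Pi$.

```
(1)  if no structure extends v then halt with output ?;
(2)  if v is shorter than a path then
         replace v by one of the shortest checkpoints
         extending it, selected u.a.r.;
(3)  while v is shorter than a path do begin
(4)      select c and r u.a.r.;  y := Com(c; r);
(5)      a := advice(vy, c, r);  v := vya
     end;
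(6)  halt with output a structure extending v, selected u.a.r.
```

Figure 3.1: Procedure for completing a prefix

**Lemma 3.1** *For every well formed pair, the procedure runs in polynomial time. Its spread is at most $K(1+O(D2^{-\lambda}))$ if $v$ is empty, and at most $(1+1/\lambda)^2$ otherwise.*

**Proof** Lines (1), (2) and (6) need only range tests, fair bits and uniform choices from known intervals. We make a uniform choice by reducing $2m$ random bits modulo the size of the interval. Over the whole procedure this changes probabilities by a factor $1+O(D2^{-m})$, so we may treat the choices as exact.

By Lemma 1.6(i), the value $y$ in line (4) is uniform and independent of $c$. Given $y$, the bit $a$ therefore has probability within $2^{-\lambda}$ of $N(vya)/2N(v)$, a quantity which is at least $1/4$. By (3.1), each iteration selects the next checkpoint in proportion to the number of structures extending it, up to a factor $1+O(2^{-\lambda})$. Lines (3)–(6) are thus uniform up to a factor $1+O(D2^{-\lambda})$.

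The remaining bias comes from line (2), whose candidates are equiprobable. If $v$ is empty, their weights have ratio $K$. Otherwise, either there is only one candidate, or all the candidates carry successors of a single state. Their weights then have ratio at most $(1+\eta)/(1-\eta)\le1+3/(2\lambda)$, and the bound follows for large $\lambda$. □

### 3.3 The larger half is hidden

**Theorem 3.2** *Assume* (a1) *and* (a2). *The distributions of $(ck,\Pi)$ for $b=0$ and $b=1$ are related by $\approx_{2\lambda}$.*

The proof passes through two further circuits. The first, $C'_b$, takes its coins from the labels of a line. The second computes the same function without holding $b$ or the labels.

Generate a line for the bit $b$, as in Lemma 1.7. Put $M=16m$, and let $f'$ be an independent puncturable PRF of strength $2m$. At a junction $w$, read $f'(w)$ as a bit $a^*(w)$ together with a function $h_w$ from non-empty strings of length at most $L$ to coins $(\omega,u)$. We represent $h_w$ by a polynomial of degree less than $M$ over a sufficiently large field of characteristic two, with its values truncated. If $f'(w)$ were uniform, any $M$ values of $h_w$ would be independent and uniform.

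A path determines a letter at each of its junctions $w$. The letter is $+1$ if the next bit of the path is $a^*(w)$, and $-1$ otherwise.

**The search.** Fix a path and a stage $j$. A string $\kappa$ of length $i$, where $1\le i\le L$, *passes* if round $i$ of stage $j$ is not decisive when run with the letters of the path and the coins $h_w(\kappa)$ at its junctions $w$.

The search tests the strings 0 and 1, and then, breadth first, both one-bit extensions of every string of length less than $L$ that has passed. If it needs more than $M$ tests, it *overflows* and returns the empty list. Otherwise it returns all strings of length $L$ whose non-empty prefixes all pass. The search takes polynomial time, and uses only $f'$ and the path up to the end of stage $j$.

**The keys.** Along a path, put $I_0=0$, and for $j=1,\dots,d$ define
$$I_j^+=I_{j-1}+2^{d-j},\qquad\kappa_j=\ell_{I_j^+}.$$
Call stage $j$ *exposed* if its search returns a list containing the key $\kappa_j$. Put $I_j=I_j^+$ if the stage is exposed, and $I_j=I_{j-1}$ otherwise. Then $I_j^+<2^d$, and $\kappa_j$ depends only on the part of the path before stage $j$.

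**Second rule.** At a junction $w$ in round $i$ of stage $j$, obtain the coins $(\omega,u)$ by applying $h_w$ to the first $i$ bits of $\kappa_j$. Give the favoured successor to the checkpoint $wa^*(w)$, and the other successor to its sibling. The advice is $a^*(w)$, for every $c$.

Let $C'_b$ be the circuit obtained from $C_b$ by using the second rule. Along each path, its states follow the driven chain of Section 2.

**Lemma 3.3** *For any fixed binding key and any fixed line, $\mathcal O(C_b)\approx_{3\lambda}\mathcal O(C'_b)$.*

**Proof** Order the junctions by length, and lexicographically within each length. There are fewer than $2^m$ of them. Consider the circuits which use the second rule on an initial segment of this order and the first rule elsewhere. These have polynomial size, since only the end of the segment has to be stored.

Two consecutive circuits differ in the rule at one junction $w=vy$. As the key is binding, at most one $c$ satisfies $\mathrm{Com}(c;r)=y$ for some $r$. Fix this $c$, taking $c=0$ if there is none. Distinguishers are circuits, so the reductions below may have $c$ built in. Define the *record* of $w$ to consist of the states of $w0$ and $w1$, together with the advice for $c$.

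In both circuits, every junction properly extending $w$ uses the first rule. Consequently $f(w)$ and $f'(w)$ affect the answers only through the record. Each circuit is therefore equivalent to a common circuit in which $f$ and $f'$ are punctured at $w$ and the appropriate record is stored as a constant. The state of $v$ and the key $\kappa_j$ can be computed from the punctured keys. We may thus replace $f(w)$ and $f'(w)$ by uniform strings when computing the record.

The two records now have the same distribution. Under the second rule, $(\omega,u,a^*(w))$ is uniform. Under the first rule, let $u'=(u+c)\bmod2^\lambda$ and let $a$ be the advice for $c$. The map $(\omega,u,o)\mapsto(\omega,u',a)$ is a bijection, so the latter triple is also uniform. Moreover, $wa$ receives precisely the successor favoured by the coins $(\omega,u')$.

Each junction therefore costs advantage $O(2^{-2m})$, and the total is $O(2^{-m})$. □

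**Lemma 3.4** *With probability at least $1-2^{-3\lambda}$ over $f'$, no search on any path overflows.*

**Proof** Fix a path and a stage, and suppose first that $f'$ is a truly random function. Condition on the letters. Each test evaluates the functions $h_w$ of one round at a new argument, and no function is evaluated more than $M$ times. Every test thus sees fresh uniform coins. By Lemma 2.1(ii), it passes with probability at most $1/4$, whatever the earlier outcomes.

If $S$ tests have passed, at most $2+2S$ tests have been called for. Overflow therefore requires at least $M/2$ passes among the first $M$ tests. By Hoeffding's inequality, this has probability at most $\mathrm e^{-M/8}\le2^{-2m}$.

The event is decided efficiently from at most $D$ fixed values of $f'$. For the PRF, its probability is accordingly at most $(D+1)2^{-2m}$. Now sum over the $d$ stages and the fewer than $2^m$ paths. □

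**Lemma 3.5** *From $ck$, $f'$, $K$, $\Lambda$ and $\ell_0$ alone, one can construct in polynomial time a circuit $C''$ which computes the same function as $C'_b$ whenever no search overflows.*

**Proof** Advice queries require only $ck$ and $f'$.

To answer a weight query, $C''$ runs the searches for stages $1,\dots,d$ in turn. It tests each string $\kappa$ returned in stage $j$ by checking whether $\Lambda(I_j^+,\kappa)\neq\perp$. This tells it which stages are exposed, the keys of those stages, and all the positions $I_j$.

The circuit now knows $\ell_{I_d}$, which is either $\ell_0$ or the key of the last exposed stage. It computes
$$\ell_{I_d+1}=\Lambda(I_d,\ell_{I_d}).$$
There are two cases.

(i) *Every stage is exposed.* Then $I_d+1=2^d$, so the value just computed is $b$. All the keys are known, and the circuit simulates the chain from its initial state.

(ii) *Stage $j$ is the last stage which is not exposed.* Then
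$$I_d+1=I_{j-1}+\sum_{k=j+1}^{d}2^{d-k}+1=I_j^+,$$
so the value just computed is $\kappa_j$. The later stages are exposed, so the circuit knows the coins of all the stages $j,\dots,d$. The search in stage $j$ did not overflow and did not return $\kappa_j$. Some prefix of $\kappa_j$ therefore fails to pass, which means that some round of stage $j$ is decisive under its actual coins. By Lemma 2.1(i), the circuit can compute the state at the end of that round. It simulates the chain from there.

In both cases it obtains exactly the weight computed by $C'_b$. □

**Proof of Theorem 3.2** Replace the hiding key by a binding key, using Lemma 1.6. Replace $\mathcal O(C_b)$ by $\mathcal O(C'_b)$, using Lemma 3.3. Then replace this by $\mathcal O(C'')$, using Lemmas 3.4 and 3.5 and the security of $\mathcal O$.

The resulting pair is sampled in polynomial time from $(\Lambda,\ell_0)$, with no other access to $b$. By Lemma 1.7, we may change $b$ and then retrace our steps. Against circuits of size $2^{2\lambda}$, the total advantage is $O(2^{-3\lambda})$. □

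## 4 The tolerance hierarchy

It remains to present the structures as a self-reducible relation, and then to make well formed instances recognisable.

### 4.1 Hereditary sets of instances

An *instance* is a tuple $\langle\lambda,ck,\Pi,v\rangle$, where $\lambda$ exceeds a suitable constant, $ck$ and $\Pi$ have the prescribed sizes, and $|v|\le m$. We store $v$ in a field of fixed width and pad the tuple to length
$$n=\lambda^{1/\alpha},$$
where $1/\alpha\ge2$ is a fixed integer depending only on the cryptographic primitives. Thus $n^{-\alpha}=1/\lambda$ and $2^{n^\alpha}=2^\lambda$.

The solutions of an instance are the strings which complete $v$ to a structure, with weights as reported by $\Pi$. All other strings have solution length zero and no solutions. The self-reduction appends a bit to $v$, so this relation $R$ is self-reducible. Once $K$ has been specified as a function of $\lambda$, we let $\Omega$ consist of the instances with $(ck,\Pi)$ well formed. This set is hereditary and belongs to NP.

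**Proof of Theorem 1.2, first part** Let $K$ be the largest multiple of $2^{-\lambda}$ not exceeding $(1-2^{-\lambda/2})(1+\epsilon(n))^2$. Since $1/\lambda\le\epsilon(n)\le2^\lambda$, we have $1\le K\le2^{3\lambda}$. By Lemma 3.1, the procedure of Figure 3.1 has spread at most $(1+\epsilon(n))^2$ throughout $\Omega$. This proves (i).

Suppose that some generator has tolerance $\epsilon'=(1-n^{-k})\epsilon$, where we may assume $k\ge1$. Run it on a well formed instance with $v$ empty. By (3.1), the odds that a successful output begins with $b$ are at least
$$\frac K{(1+\epsilon')^2}\ \ge\ (1-2^{1-\lambda/2})\Bigl(1+\frac{n^{-k}}{\lambda+1}\Bigr)^2\ \ge\ 1+n^{-k-1}$$
for large $\lambda$. Output the first bit of the solution, or a random bit if the generator fails. This predicts $b$ with probability at least $\frac12+\frac1{12}n^{-k-1}$, contradicting Theorem 3.2. □

**Proof of Theorem 1.3, first part** Take $K=2^{3\lambda}$, and admit as instances only the tuples with $v$ non-empty. Self-reducibility is unaffected, and Lemma 3.1 gives tolerance $1/\lambda$.

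Suppose that there is a counter within ratio $2^\lambda$, and run it independently with $v=0$ and $v=1$. With probability at least $9/16$, both estimates are within this ratio. Since $K>2^{2\lambda}$, the larger estimate then identifies $b$. This again contradicts Theorem 3.2. □

### 4.2 Removing the restriction on instances

We now attach to each instance a proof that it is well formed. The proof must be perfectly sound, and it must not give away $b$. The following argument is Ilango's method [13], applied to our distributions.

**Proof of Theorems 1.2 and 1.3, second parts** Let $K$ be as in the corresponding first part. For a formula $\varphi$ of length at most $\lambda$, consider the NP statement
$$(ck,\Pi)\text{ is well formed, or }\varphi\text{ is satisfiable.}\tag{4.1}$$
Let $X_b(\lambda,\varphi)=(ck,\Pi,\pi)$, where $(ck,\Pi)$ is sampled as in Section 3.1. Here $\pi$ is a proof of (4.1) of strength $2\lambda$, made under (a3) from the witness of well-formedness.

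If $\varphi$ is satisfiable, we may instead make $\pi$ from a fixed satisfying assignment. The proof is then computed efficiently from $(ck,\Pi)$. By Theorem 3.2, there is consequently a constant $\lambda_0$ such that
$$\varphi\text{ satisfiable and }\lambda\ge\max\{|\varphi|,\lambda_0\}\ \Longrightarrow\ X_0(\lambda,\varphi)\approx_\lambda X_1(\lambda,\varphi).\tag{4.2}$$

A circuit which predicts $b$ is therefore evidence that $\varphi$ is unsatisfiable. To turn this into a refutation system, consider triples $(1^\lambda,A,1^t)$, where $\lambda\ge\max\{|\varphi|,\lambda_0\}$, $A$ is a probabilistic circuit, and $|A|,t\le2^{\lambda/2}$. Let $P$ be the probability that $A(X_b(\lambda,\varphi))=b$, for uniform $b$.

By (a4), there is a deterministic test, running in time polynomial in the length of the triple, which accepts if $P\ge\frac12+\frac1t$ and rejects if $P\le\frac12+\frac1{2t}$. Declare each accepted triple to be a refutation of $\varphi$. The system is sound by (4.2), and we make it complete by also admitting truth tables.

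By (a5), some efficiently constructible sequence of unsatisfiable formulae $\chi_i$ does not have polynomial size refutations in this system. Choose an integer $e\geq 1$ with $|\chi_i|\le i^e+e$ for all $i$. For large $\lambda$, let $\varphi_\lambda=\chi_i$, where $i$ is maximal subject to $i^e+e\le\lambda$.

Redefine an instance to be $\langle\lambda,ck,\Pi,\pi,v\rangle$, where $\pi$ is an accepted proof of (4.1) for $\varphi_\lambda$. We decrease $\alpha$ to make room for $\pi$, whose length is bounded by a fixed polynomial. Instances can be recognised in polynomial time, and all other strings have no solutions.

Since $\varphi_\lambda$ is unsatisfiable, perfect soundness implies that every instance is well formed. Figure 3.1, preceded by a test for instances, is therefore a generator with the required tolerance on all strings.

Finally, suppose that the better generator of Theorem 1.2(ii), or the counter of Theorem 1.3, exists. As in Section 4.1, it yields polynomial size circuits which predict $b$ from $X_b(\lambda,\varphi_\lambda)$ with inverse polynomial advantage, for all large $\lambda$. Taking $\lambda=i^e+e$ gives polynomial size refutations of the $\chi_i$, which is a contradiction. □

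### 4.3 Concluding remarks

(a) The lower bound does not depend on measuring error pointwise. With $\epsilon(n)=n$, all but a fraction $O(n^{-2})$ of the structures begin with $b$. A sampler within variation distance $1/3$ of uniform would therefore already predict $b$.

(b) Under our assumptions, self-embeddability cannot be dropped from Theorem 4.12 of [21]. Nor can the tolerance in its Theorem 4.8 be replaced by an arbitrary inverse power of $n$.

(c) We have not tried to optimise $\alpha$. In terms of the solution length $m$, tolerance $O(1/m)$ can be bootstrapped, while our examples have tolerance $m^{-\beta}$ for a small $\beta>0$. Our argument does not determine the critical exponent.

(d) Our relations are artificial, and their self-reduction fixes the bits of a solution in a prescribed order, as in [16] and [21]. The construction says nothing about generators which remain available when an arbitrary subset of the bits is fixed.
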